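# Mean field without 1/d corrections for frustrated spins on random Euclidean points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place finite-valued spins on Poisson points in $d$-dimensional Euclidean space. Let each spin interact with a bounded mean number of neighbours through bounded, length-dependent pair couplings that satisfy the positivity condition of the interpolation method. Examples are Potts antiferromagnets, repulsive lattice gases, and Ising spin glasses with symmetric couplings. We prove that at every positive temperature the random link approximation gives the free energy to all orders in $1/d$, whether or not replica symmetry is broken. At zero temperature, in these examples, the approximation becomes exact as $d\to\infty$, and Euclidean correlations lower the energy density by at most $O(e^{-d^{1/4}})$. The main tool is a quantitative and spatially local form of the Mézard–Parisi Ansatz.

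PACS numbers: 75.10.Nr, 64.60.Cn

---

Mean field theory should become exact for disordered systems as the dimension grows, and one would like to know how fast. For problems on random points, the mean field model is the random link model [11], in which distances are made independent. Boutet de Monvel and Martin [4] tested it on minimum matching and proposed a picture for link-based problems in general. The error should be exponentially small in $d$ when finite neighbourhoods determine the thermodynamics. In problems such as matching, loops of unbounded length should instead produce powers of $1/d$.

Frustrated spin systems are a severe test of the approximation. Their thermodynamics is not local: bipartite and non-bipartite random graphs of large mean degree have the same neighbourhoods but different maximum cuts. Their mean field solution may also break replica symmetry. We obtain three results for the systems satisfying condition (2) below. First, at positive temperature there is no Euclidean correction at any order in $1/d$. Second, the gain that geometry can bring is at most a stretched exponential in $d$, uniformly down to zero temperature. Third, at positive temperature the finite size corrections of the random link model itself are smaller than every power of $1/\log N$.

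Consider a Poisson process $P$ of unit density on a cubic torus of volume $N$. Give a pair of points the reduced length $\ell=B_d|y-y'|^d$, where $B_d$ is the volume of the unit ball. Link the pair if $\ell\le c$, so that $c$ is the mean degree. Spins take values in a set $\Sigma$ with $q$ elements and have a priori probability law $h$. Each link receives an independent copy of a random family $(\psi_\ell)$ of symmetric functions on $\Sigma^2$, and

$$Z=\sum_\sigma\prod_{y\in P}h(\sigma_y)\prod_{\text{links }yy'}\psi_\ell(\sigma_y,\sigma_{y'}).\tag{1}$$

We assume that $e^{-\beta}\le\psi_\ell\le1$, and that each function $\ell\mapsto\log\psi_\ell(s,s')$ has total variation at most $\Lambda\beta$. We also assume that for all $\ell$ and $r$,

$$G_{\ell,r}(s,s')=\mathbb E\prod_{i=1}^r\big(1-\psi_\ell(s_i,s'_i)\big)\quad\text{is positive semidefinite on }\Sigma^r.\tag{2}$$

The family may depend on $d$. Condition (2) is the usual one for interpolation [7]. It holds for $\psi=e^{-\beta U}$, at every $\beta$, in the following cases:

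- the Potts antiferromagnet, $U=\mathbf 1\{s=s'\}$;
- the lattice gas, $U=ss'$ on $\{0,1\}$;
- the spin glass, $U=(1-Jss')/2$ on $\{\pm1\}$, with $J$ symmetric in $[-1,1]$.

Put $f^E(d)=\lim_N N^{-1}\mathbb E\log Z$. The limit exists because only $o(N)$ links cross the boundary of a large cube.

In the random link model there are $M$ spins and a Poisson number of links of mean $cM/2$. The ends of the links are independent and uniform, and so are their reduced lengths in $[0,c]$. Write $f_M=M^{-1}\mathbb E\log Z$. Under (2) the sequence $Mf_M$ is superadditive [2,5,7,9], so $f^{RL}=\lim f_M=\sup f_M$ exists.

**Theorem 1.** *Under these assumptions there are $C=C(c,q,\Lambda)$, and $\kappa>0$ and $d_0$ depending on $(\beta,c,q,\Lambda)$, such that for $d\ge d_0$*

$$-d^{-\kappa\log\log d}\ \le\ f^E(d)-f^{RL}\ \le\ C\beta e^{-d^{1/4}}.\tag{3}$$

*The upper bound holds for all $d$. In particular $f^E(d)-f^{RL}=O(d^{-k})$ for every $k$.*

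**Corollary.** *Let $\psi_\ell=e^{-\beta U_\ell}$ and $h\propto e^{-\beta u}$ satisfy the assumptions for every $\beta$. Then the ground state energy densities satisfy*

$$e^E(d)\ge e^{RL}-Ce^{-d^{1/4}},\qquad e^E(d)-e^{RL}\to0 .$$

Indeed, apart from the common normalization of $h$, each ground state energy density is within $\beta^{-1}\log q$ of $-f/\beta$. Let $\beta\to\infty$ at fixed $d$ for the first claim, and after $d\to\infty$ for the second. The corollary covers the maximum cut and the largest independent set of the random geometric graph.

Penrose [17] showed that finite clusters of this graph become those of a branching process as $d\to\infty$. For independent couplings, convergence to mean field is known in the Kac limit of diluted spin glasses [6], and recently for the Edwards–Anderson model in large dimension [20,21]. The second of those two papers also runs the cavity method on general kernels. Here the positions determine the links, so links cannot be varied one at a time.

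The hierarchical Ansatz of Mézard and Parisi [12] and the corresponding formula were recently proved for diluted mean field models [14,15,22]. Lemma 4 below has the same qualitative content, for which we claim no priority. What we need is a rate, and a version valid locally in space. Coupling a system weakly to a hierarchical field is an established device; see [13,15].

We first make the number of link types finite. Cut $[0,c]$ into $m$ equal intervals, indexed by $a$, and freeze $\psi_\ell$ at one value $\psi_a$ in each. This changes $f^E$ and $f^{RL}$ by at most $cq^2\Lambda\beta/m$. Let $K_a(x,y)$ indicate that the reduced length of $xy$ lies in interval $a$. Kernels act on $L^2$, and their powers are operator powers.

Let $\rho$ be the radius of a ball of volume $c$. Two such balls at distance $z$ meet inside a ball of radius $(\rho^2-z^2/4)^{1/2}$. On a large torus this gives the first bound below, and integrating its square gives the second:

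$$K_a^2(x,y)\le c\Big(1-\frac{|x-y|^2}{4\rho^2}\Big)_+^{d/2},\qquad \operatorname{tr}K_a^4\le2c^3d\Big(\frac4{3\sqrt3}\Big)^{d-1}N.\tag{4}$$

The lower bound in (3) uses no geometry beyond this trace.

**Theorem 2.** *Let $P$ be Poisson with a diffuse intensity $\mu$ of mass $N$ on a standard Borel space. Let $K_a\ge0$ be symmetric kernels such that*

$$\sum_aK_a\le1,\qquad \int K_a(x,y)\,\mu(dy)=c_a\ \text{ for all }x,\qquad\sum_ac_a\le c.$$

*Independently for each pair, place at most one link, of type $a$ with probability $K_a(x,y)$. Give it an independent symmetric weight $\psi_a\in[e^{-\beta},1]$ obeying (2). Let $f^{RL}$ be the random link value with $c_aM/2$ links of type $a$ on average.*

*There are $R_0$ and $\kappa>0$, depending on $(\beta,c,q)$, with the following property. If $R\ge R_0$ is an integer, and $c_a\ge e^{-R}$ and $\operatorname{tr}K_a^4\le e^{-R^{10}}N$ for all $a$, then*

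$$N^{-1}\mathbb E\log Z\ge f^{RL}-R^{-\kappa\log\log R}.$$

Taking $R=\lfloor(d/5)^{1/10}\rfloor$ and $m=\lfloor ce^R\rfloor$ gives the lower bound in (3). One may instead take $K_a=c_a/N$ and $R=\lfloor(\frac12\log N)^{1/10}\rfloor$. Fixing the number of points costs $O(N^{-1/2})$, so for large $N$

$$0\le f^{RL}-f_N\le(\log N)^{-\kappa\log\log\log N}.\tag{5}$$

Two standard tools will be used. Mecke's formula expresses the mean of a sum over $y\in P$ as an integral over a point $y$ inserted into $P$. The other tool combines symmetrization with Maurer's contraction inequality [10]. If $P$ has intensity $t\mu$ with $t\le1$, and $F:\mathbb R^n\to\mathbb R$ is $\varrho$-Lipschitz, then for a bounded class of functions $u$,

$$\mathbb E\sup_u\Big[\sum_{y\in P}F(u(y))-t\!\int\! F(u)\,d\mu\Big]\le3\varrho\,\mathbb E\sup_u\sum_{y,i}\epsilon_{y,i}u_i(y),\tag{6}$$

where the $\epsilon_{y,i}$ are independent signs. For the class $\{L\varphi:|\varphi|\le1\}$, with $L$ a symmetric kernel, Cauchy–Schwarz bounds the right side by $3\varrho n\sqrt N\|L\|_{HS}$. For a function $g$ on $P$ we write $L[g](x)=\sum_yL(x,y)g_y$.

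*We now prove the upper bound in (3).* The idea is that the links of a point say little about its position. Take $m=\lceil e^{d^{1/4}}\rceil$. We may assume $d$ large, since $|f^E|,|f^{RL}|\le\beta c$.

Split $P$ into independent processes $P_0$ and $P_1$, with $P_1$ of density $\theta$. Put two positions in the same *cell* if they have the same neighbours in $P_0$, with the same link types. Let $Q$ be the operator that averages over cells, and set $\bar K_a=QK_aQ$. This kernel is nonnegative and has row sums $c_a=c/m$. We claim that for some $\gamma=e^{-\kappa(c)d^{1/3}}$,

$$\bar K_a\succeq-\gamma,\qquad\mathbb E\|\bar K_a\|_{HS}^2\le\gamma^2N.\tag{7}$$

The eigenvalues of $K_a/c_a$ are averages of $\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$ with $\nu=d/2-1$. The Bessel function is positive for $0<z\le\nu$ and is bounded by 1 in modulus. Hence $K_a\succeq-C\sqrt d\,(2/e)^{d/2}$, which proves the first claim.

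For the second, use $\|\bar K_a\|_{HS}^2\le\iint Q(x,x')K_a^2(x,x')$, and set $k=\lfloor d^{1/3}\rfloor$.

- Pairs with $|x-x'|>\rho/(2ek)$ contribute at most $cNe^{-d/(32e^2k^2)}$, by (4).
- Positions $x$ with more than $k$ neighbours contribute $O(Ne^{-k})$ on average.
- The remaining pairs contribute at most $c^2(2ek)^{-d}$ per cell.

To count the cells, note that $j$ points lying in a ball of radius $\rho$ also lie in every ball of radius $(1+1/k)\rho$ whose centre is within $\rho/k$ of the first centre. For $1\le j\le k$, the mean number of such $j$-sets is therefore at most $Nc^{j-1}(ek)^d/j!$. Each gives at most $m^k$ cells, and one further cell has no neighbours. The third contribution is thus $O(Nm^k2^{-d})$, and (7) follows.

Now keep each geometric link with probability $u$. Add on each pair a Poisson number of type $a$ links, of mean $(1-u)c_a/N$. At $u=0$ we have $\mathbb E\log Z\le Nf^{RL}+o(N)$.

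Let $\Delta_a(y,y')$ be the mean change in $\log Z$ when a type $a$ link $yy'$ is added. Expanding the logarithm in $r$ Gibbs replicas gives

$$-\Delta_a(y,y')=\sum_r r^{-1}\langle G_{a,r}(\sigma_y,\sigma_{y'})\rangle .$$

By (2) this is a Gram matrix, and its entries are at most $\beta$. Moreover

$$2\,\partial_u\mathbb E\log Z=\sum_a\Big[\iint K_a\,\mathbb E\Delta_a^\circ-\frac{c_a}N\,\mathbb E\sum_{y\ne y'}\Delta_a(y,y')\Big].$$

Here $\Delta_a^\circ(x,x')$ is computed after inserting $x$ and $x'$ with no geometric link between them.

Condition on $P_0$. Removing the geometric links from $x$ and $x'$ to $P_1$ changes the mean of $\Delta_a^\circ$ by at most $2\beta c\theta$, and makes it a function of the two cells. So we may replace $K_a$ by $\bar K_a$ at cost $C\beta\theta N$. Restoring the possible link $xx'$ costs $C\beta\gamma N$, by (7) and Cauchy–Schwarz. Mecke's formula for $P_1$ then turns the bracket into

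$$\theta^{-2}\,\mathbb E\sum_{y\ne y'\in P_1}T(y,y')\Delta_a(y,y'),\qquad T=\bar K_a-c_a/N.$$

Constants are eigenfunctions of $\bar K_a$, so $T$ also satisfies (7). Write $T=T_1+T_2$, where $T_1$ carries the eigenvalues above $\gamma$. Since $T_1$ and $-\Delta_a$ are positive semidefinite, the sum involving $T_1$ has mean at most $\beta\,\mathbb E\operatorname{tr}T_1\le\beta\gamma N$.

For $T_2$, whose operator norm is at most $\gamma$, we use a sampling argument of the kind in [18]. Grothendieck's inequality bounds the sum by

$$2\beta\max_{g,g'}\sum_{y\ne y'}T_2(y,y')g_yg'_{y'},$$

where $g$ and $g'$ range over signs. Split $P_1$ by fair coins into $P'$ and $P''$. By convexity, the mean of this maximum is at most $4\,\mathbb E\max_g\sum_{y'\in P''}|T_2[g](y')|$, with $g$ supported on $P'$.

Apply (6) to $P''$. This replaces the sum by an integral, at cost $3\sqrt N\|T_2\|_{HS}$. We then have

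$$\max_g\int|T_2[g]|=\sup_{|\varphi|\le1}\sum_{y\in P'}|T_2\varphi(y)|.$$

By (6) again, this has mean at most $\gamma N+3\sqrt N\|T_2\|_{HS}$. Altogether

$$\partial_u\mathbb E\log Z\le C\beta mN(\theta+\gamma\theta^{-2}).$$

Choose $\theta=\gamma^{1/3}$, integrate over $u$, and add the error from freezing $\psi_\ell$. This proves the upper bound. ∎

*We turn to Theorem 2.* The plan is to grow the system point by point, as in [1], and to show that each new point sees a valid Mézard–Parisi trial state. We use the scales

$$\delta=e^{-R^4},\quad D=\lceil e^{R^5}\rceil,\quad\alpha=e^{-R^7},\quad\lambda=e^{-R^9},\quad\tau=e^{-R^{10}}.$$

Constants now depend only on $(\beta,c,q)$, and $R$ is large. A quantity is *negligible* if it is at most $e^{-\kappa R^2}$ for some constant $\kappa>0$. Negligible quantities remain so under square roots and under multiplication by $R^{O(R)}$. There are at most $ce^R$ link types.

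We begin with hierarchical averages, which are a form of Ruelle's cascades [3,19]. Take independent blocks of variables $\omega_0,\dots,\omega_D$, with the spins in $\omega_D$, and a bounded log-weight $X_D$. With $\zeta_j=j/D$, define

$$X_{j-1}=\zeta_j^{-1}\log\int e^{\zeta_jX_j}\,d\omega_j,\qquad1\le j\le D.$$

If only the spins enter $X_D$, then $X_0=\log Z$. Also, $X_0$ is additive over independent subsystems. The *path law* draws $\omega_0$ from its prior, and then each $\omega_j$ with density $e^{\zeta_j(X_j-X_{j-1})}$. Let $E_j$ and $\operatorname{Cov}_j$ be conditional on the weighted graph and $\omega_0,\dots,\omega_j$. Thus $E_{-1}$ conditions on the weighted graph only.

Let $S$ be a tree with its root at level 0 and $r$ labelled leaves at level $D$. Run the path law along $S$, drawing children conditionally independently. Write $\langle\cdot\rangle_S$ for the resulting average given the graph and $\omega_0$. Superscripts denote leaves, and inside this average $\sigma_y$ stands for $(\sigma_y^1,\dots,\sigma_y^r)$.

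A node $v$ at level $j<D$ with $n_v$ children has weight $\gamma_v=n_v\zeta_{j+1}-\zeta_j$, and these weights sum to $r$. The density on the tree is $\exp(\sum_iX_D^i-\sum_v\gamma_vX(v))$. If $X_D$ changes at rate $\varphi$, then $X_j$ changes at rate $E_j\varphi$. Therefore

$$\langle F\rangle_S'=\sum_{i\le r}\langle F\varphi^i\rangle_S-\sum_v\gamma_v\langle F\varphi^{r+1}\rangle_{S+v},\tag{8}$$

where $S+v$ has a new branch leaving from $v$. The formula also holds for trees rooted and conditioned at level $j$, with $\zeta_j$ omitted from the weight of the root.

Grow a random tree from a single path by attaching leaf $r+1$ at $v$ with probability $\gamma_v/r$. Let $\mathbb E_r$ average over the tree with $r$ leaves. A node with one child has weight $1/D$, so a given tree with $n$ branching nodes has probability at most $D^{-n}$.

If $\chi\ge0$ and $\sup\chi<1$, then adding $\log(1-\chi)$ to $X_D$ changes $X_0$ by

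$$-\sum_{r\ge1}\frac1r\,\mathbb E_r\langle\chi^1\cdots\chi^r\rangle_S.\tag{9}$$

To see this, add $\log(1-u\chi)$ instead. By (8) and induction, the $r$-th derivative of $-X_0$ in $u$ is

$$(r-1)!\;\mathbb E_r\Big\langle\prod_i\frac{\chi^i}{1-u\chi^i}\Big\rangle_S .$$

All these derivatives are nonnegative, so the Taylor series converges to the function by Bernstein's theorem.

A *trial spin* is a $\Sigma$-valued function of independent uniform variables, one per level. Its *moment vector* $\nu$ lists, for each tree $S$ with $r\le R$ leaves, the law $\nu(S)$ on $\Sigma^r$ of its values at the leaves. We use the Euclidean norm

$$|\nu|^2=\sum_{r\le R}\mathbb E_r\sum_s\nu(S)(s)^2 .$$

The closure $\mathcal C$ of the set of moment vectors is convex, because level 0 can select a mixture. It lies in the ball of radius $\sqrt R$, in dimension $e^{O(R^6)}$.

For $I\subset\{1,\dots,r\}$ and $s\in\Sigma^r$, put $g_{a,I,s}(\sigma)=1-\mathbb E\prod_{i\in I}\psi_a(s_i,\sigma^i)$. Regard $G_{a,r}$ as a bilinear form. For a family $\nu_a\in\mathcal C$, define

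$$\mathcal P(\nu)=\sum_{r\le R}\frac1r\,\mathbb E_r\Big[\sum_a\frac{c_a}2G_{a,r}\big(\nu_a(S),\nu_a(S)\big)-\sum_{I,s}(-1)^{|I|}h^{\otimes r}(s)\,e^{-\sum_ac_a\nu_a(S)\cdot g_{a,I,s}}\Big].\tag{10}$$

The next lemma is the bound of [5,16].

**Lemma 1.** $\mathcal P(\nu)\ge f^{RL}-e^{-\kappa R}$.

*Proof.* By continuity we may assume that each $\nu_a$ comes from a trial spin. Take $M$ ordinary spins. For each $a$, take three Poisson families of type $a$ links:

- mean $uc_aM/2$, between uniformly chosen ordinary spins;
- mean $(1-u)c_aM$, between a uniformly chosen ordinary spin and a fresh copy of the trial spin;
- mean $uc_aM/2$, between two fresh copies.

Let $\pi$ be the empirical law on $\Sigma^r$ of the ordinary spins. By (9) and (2),

$$\partial_u\mathbb EX_0=-\frac M2\sum_{a,r}\frac{c_a}r\,\mathbb E\,\mathbb E_r\big\langle G_{a,r}(\pi-\nu_a(S),\pi-\nu_a(S))\big\rangle_S\le0.$$

Evaluate both endpoints by additivity and (9). This shows that $f_M$ is at most (10) with the sum extended to all $r$.

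The subtracted term in (10) is the mean of $\prod_i(1-W^i)$, where $W=\sum_sh(s)\prod\psi(s,\cdot)\le1$ is the weight of one ordinary spin. It is therefore nonnegative. Since the entries of $G_{a,r}$ are at most $(1-e^{-\beta})^r$, the terms with $r>R$ add at most $e^{-\kappa R}$. ∎

Next we define the growing system. For $e^{-R}\le t\le1$, let $P$ have intensity $t\mu$, with links as in Theorem 2. To keep the mean degree fixed, add on each pair a Poisson number of type $a$ links, of mean

$$J_a=\frac{1-t}{t\,c_a}K_a^2.$$

Let $\Pi_a$ project onto the eigenspaces of $K_a$ with eigenvalue at least $\delta$ in modulus, and set $L_a=\Pi_aK_a$. Then

$$L_a[g]=\Pi_aK_a[g],\qquad\|K_a-L_a\|_{op}\le\delta,\qquad\|L_a\|_{HS}^2\le\tau N/\delta^2,\qquad\|J_a\|^2_{HS}\le e^{4R}\tau N.$$

Let $k$ be the number of links of a point inserted at a uniform position $x$. It is a Poisson variable of mean at most $c$, plus a conditionally Poisson variable of mean $\sum_aJ_a[1](x)$. That last mean has expectation at most $c$ and negligible variance. Hence

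$$\mathbb E[k;\,k\ge n]\le C^nn^{-n/2}+\text{negligible}.\tag{11}$$

The log-weight $X_D$ is the sum of $\log\psi$ over the links, plus weak one-site *probes*. The probes will turn nested conditional expectations into observables to which a field can be coupled.

A *scheme* $T$ of size $n\le R$ consists of values $s_1,\dots,s_n\in\Sigma$ and, for each $i\ge2$, a parent $p(i)<i$ and a level $1\le j_i\le D-2$. We require $j_i>j_{p(i)}$ when $p(i)\ge2$. There are $e^{O(R^6)}$ schemes.

For each site $y$ and scheme $T$, introduce independent uniform signs $b_i$ in block $j_i$ and $b_i'$ in block $j_i+1$. Introduce also fields $z_j$ in block $j$, for $0\le j<D$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Define

$$O_i=\mathbf 1\{\sigma_y=s_i\}\prod_{i':\,p(i')=i}(b'_{i'}-b_{i'}),\qquad \phi_i=\mathbf 1\{\sigma_y=s_i\}\prod_{i':\,p(i')=i}E_{j_{i'}}\phi_{i'}.\tag{12}$$

Write $O_y^T=O_1$ and $\phi_y^T=\phi_1$. The probe adds to $X_D$ the term

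$$\alpha\sum_{i\ge2}(b_i+b_i')\,O_i+\lambda\,O_1\sum_{j<D}z_j.$$

The sum of all the probes at one site is negligible.

The kernel $L_a$ is not positive, but on $P$ it acts almost as if it were. The following is a dense model lemma, proved by duality as in [8].

**Lemma 2.** *Let $\mathcal K\subset\mathbb R^n$ be compact, convex, and contained in the ball of radius $\varrho$. Then*

$$\mathbb E\sup_{g:P\to\mathcal K}\int\operatorname{dist}\big(L_a[g](x),\,tc_a\mathcal K\big)\,d\mu\le\varrho N\big(\delta+3n\sqrt\tau/\delta\big).$$

*Proof.* Let $F$ be the support function of $\mathcal K$, which is $\varrho$-Lipschitz. By duality the integral is at most

$$\sup_{|\varphi|\le1}\Big[\sum_yF(L_a\varphi(y))-tc_a\int F(\varphi)\Big].$$

Jensen's inequality gives $c_a\int F(\varphi)\ge\int F(K_a\varphi)\ge\int F(L_a\varphi)-\varrho\delta N$. Now apply (6). ∎

The next lemma replaces the actual neighbours of $x$ by the field $L_a[g](x)$. Put $\bar k=\sum_aK_a[1]$, which has bounded moments. We write $A\approx B$ when the expectations differ by a negligible multiple of $N$.

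**Lemma 3.** *Fix a tree with $r\le R$ leaves, and let $g_y=g(\sigma_y)\in[-1,1]$. Let $\Phi(x)$ be a function of $x$, of $P$, and of the spins at the leaves. Let $\Phi^y$ be the same function evaluated with $y$ deleted. Suppose that $|\Phi|\le1+\bar k$ and $|\Phi(x)-\Phi^y(x)|\le H(x,y)$, where $H$ is deterministic and $\|H\|_{HS}^2\le e^{O(R)}N$. Then*

$$\int\sum_yK_a(x,y)\,g_y\,\Phi^y(x)\,d\mu\approx\int L_a[g]\,\Phi\,d\mu.$$

*Proof.* Call a point bad if it has more than $R^2$ links. By (11) the density of bad points is negligible. Since $K_a[\mathbf 1_{\rm bad}]\le\bar k$, Cauchy–Schwarz gives $\|K_a[\mathbf 1_{\rm bad}]\|^2\approx0$. As $\Pi_a$ is a contraction, we may set $g=0$ at bad points on both sides.

On the right, replace $\Phi$ by $\Phi^y$ in the term indexed by $y$. This costs at most $\|L_a\|_{HS}\|H\|_{HS}$. The remaining difference is at most

$$\sum_{y\text{ good}}\big|((K_a-L_a)\Phi^y)(y)\big|.$$

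Inserting an isolated point does not affect the law of the other spins. By (8), switching on at most $R^2$ links multiplies nonnegative tree averages by at most $e^{\beta R^3}$. Mecke's formula therefore bounds the mean of the last sum by

$$e^{\beta R^3}\,\mathbb E\langle\|(K_a-L_a)\Phi\|_1\rangle_S\le Ce^{\beta R^3}\delta N.\qquad∎$$

We now come to the central estimate: once the tree is given, the fields $L_a[g]$ hardly fluctuate. Write $\mathbf 1_s$ for the function $y\mapsto\mathbf 1\{\sigma_y=s\}$.

**Lemma 4.** *For $r\le R$ and $s\in\Sigma^r$,*

$$\mathbb E_r\Big\langle\big\|L_a[\mathbf 1_s]-\langle L_a[\mathbf 1_s]\rangle_S\big\|^2\Big\rangle_S\approx0.$$

*Proof. Step 1: the probe observables decorrelate.* Let $\mathbf O$ be the vector of all the $O_y^T$, and let $n_*=|P|e^{O(R^6)}$ be its length. We claim that for $0\le j<D$,

$$\|E_{j-1}\operatorname{Cov}_j(\mathbf O)\|_{HS}\le20\,D^2\lambda^{-2}\sqrt{n_*}.\tag{13}$$

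Differentiate with respect to the fields $z_j$ of all the probes. For $i\ge j$,

$$\nabla X_i=\lambda E_i\mathbf O,\qquad\nabla^2X_i=E_i\nabla^2X_{i+1}+\zeta_{i+1}\operatorname{Cov}_i(\nabla X_{i+1}).$$

Hence $\nabla^2X_j\succeq\lambda^2D^{-1}\operatorname{Cov}_j(\mathbf O)$.

For $j\ge1$, the density of these fields is proportional to $e^{\zeta_jX_j}\prod\cos^2(\pi z_j/2)$. It vanishes together with its gradient on the boundary of the cube. Integration by parts shows that the mean Hessian of its logarithm is negative semidefinite. So $\zeta_jE_{j-1}\nabla^2X_j$ is dominated by the diagonal matrix with entries $E_{j-1}[\pi^2/(2\cos^2(\pi z_j/2))]$. These entries are at most 20, because a single field changes $X_j$ negligibly. This gives (13).

For $j=0$, integration by parts writes each entry of $E_{-1}\nabla^2X_0$ as the mean of $\pi\tan(\pi z_0/2)$ times a component of $\nabla X_0$. The first factors are orthogonal for different probes and have variance $\pi^2$. The second factors are at most $2^R\lambda$. By Bessel's inequality each row has norm at most 1, and (13) follows again.

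*Step 2: the probes read conditional expectations.* Let $y\ne y'$. Let $T$ and $T'$ have size $n$, and suppose that their $2n-2$ levels are distinct and exceed $j\ge0$. We claim that

$$\operatorname{Cov}_j(O_y^T,O_{y'}^{T'})=(\alpha/D)^{2n-2}\Big[\operatorname{Cov}_j(\phi_y^T,\phi_{y'}^{T'})+O(1/D)\Big].\tag{14}$$

Delete the $\lambda$ terms of these two probes. This changes the moments by at most $e^{O(R)}D\lambda$. Give each of their $2n-2$ remaining terms its own strength $\alpha_i$.

Reverse the signs $(b,b')$ at $i$ and at all its ancestors other than 1. This reverses term $i$ and $O_1$, and leaves the other terms unchanged. Thus $E_j[O_y^TO_{y'}^{T'}]$ is odd in each $\alpha_i$. It therefore equals the integral over $[0,\alpha]^{2n-2}$ of its derivative taken once in every $\alpha_i$. By (8), that derivative is within $e^{O(R^2)}\alpha$ of its value at the origin.

Compute the value at the origin by applying (8) repeatedly, parents before children. Each application places term $i$ on an old or a new leaf. At the origin the signs have their prior law, independently of everything else. The mean of $b_i'-b_i$ on one leaf times $b_i+b_i'$ on a second leaf is $-1$ if the two paths separate at a node of level $j_i$. It is $0$ otherwise, including when the leaves coincide.

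Because the levels are distinct, no earlier surviving placement has created a branching at level $j_i$. So exactly one placement survives. It is a new leaf attached at level $j_i$ to the path carrying $p(i)$, and its weight is $-1/D$.

The value at the origin is therefore $D^{-(2n-2)}E_j[\phi_y^T\phi_{y'}^{T'}]$, computed without the two probes. Restoring them changes this tree average by at most $e^{O(R)}\alpha$. The same calculation applies to $E_jO_y^T$ and $E_jO_{y'}^{T'}$. With our scales all the errors are within that of (14).

*Step 3: decomposition along the tree.* Put $w=K_a^4$. Since $\|L_a[g]\|\le\delta^{-1}\|K_aK_a[g]\|$, the quantity in the lemma is at most

$$\delta^{-2}\,\mathbb E_r\sum_{y,y'}w(y,y')\operatorname{Cov}_S\big(\mathbf 1_s(y),\mathbf 1_s(y')\big).\tag{15}$$

On the diagonal, $\sum w$ has mean at most $\tau N$. Off the diagonal, $\mathbb E\sum w\le c^4N$ and $\mathbb E\sum w^2\le c^4\tau N$.

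Call $S$ generic if the levels of its branching nodes, together with $0$ and $D$, are pairwise more than $2R+2$ apart. A tree is specified by these levels and by one of $R^{O(R)}$ combinatorial types. So non-generic trees have probability at most $R^{O(R)}/D$, and we discard them.

Let leaf $i\ge2$ branch from the earlier paths at the node $v_i$, of level $j_i$. Let $p(i)$ be the first leaf whose path contains $v_i$. Together with $s$, these data define functions $\phi_{y,i}$ by (12).

Reveal the $r$ paths in order. The $i$-th martingale increment of $\mathbf 1_s(y)$ is $\phi_{y,i}-E_{j_i}\phi_{y,i}$, evaluated on path $i$, times a factor in $[0,1]$ determined by the earlier paths. For $i=1$ it is $\phi_{y,1}-E_0\phi_{y,1}$. Set $j_1=-1$, and define

$$\|\phi\|_w^2=\mathbb E\sum_{y\ne y'}w(y,y')\phi_y^2,\qquad\theta_i=\big\|(E_{j_i+2R}-E_{j_i})\phi_{\cdot,i}\big\|_w\quad(i\ge2).$$

By the law of total covariance, the off-diagonal sum in (15), for this tree, has mean at most

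$$\sum_{i\ge2}\theta_i^2+\sum_{i\ge1}\mathbb E\sum_{y\ne y'}w(y,y')\,\big|E_{j_i}\operatorname{Cov}_{j_i+1}(\phi_{y,i},\phi_{y',i})\big|.\tag{16}$$

The function $\phi_{y,i}$ involves only nodes that descend strictly from $v_i$. Fix the type of the tree and all its other levels, and sum over the level of $v_i$. Orthogonality of martingale increments bounds the sum of the $\theta_i^2$ by $2Rc^4N$. Hence the mean of $\theta_i^2$ over generic trees is at most $R^{O(R)}N/D$.

Leaf $i$ and its descendants under $p$ form a scheme. Shift each of its levels $j_{i'}$ to $j_{i'}+i'$ to obtain a scheme $T$, and to $j_{i'}+R+i'$ to obtain $T'$. For a generic tree the shifted levels are all distinct and exceed $j_i+1$. By induction in (12), both $\phi^T$ and $\phi^{T'}$ are within $\sum_{i'}\theta_{i'}$ of $\phi_{\cdot,i}$ in the norm $\|\cdot\|_w$.

Substitute $\phi_y^T$ and $\phi_{y'}^{T'}$ in (16). Then use (14), Cauchy–Schwarz and (13). The mean of (15) is at most

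$$\delta^{-2}N\Big[R^{O(R)}D^{-1/2}+e^{O(R^6)}(D/\alpha)^{2R}\lambda^{-2}\sqrt\tau\Big],$$

which is a negligible multiple of $N$. ∎

*We can now finish the proof of Theorem 2.* Given the graph and $\omega_0$, each $\sigma_y$ is a trial spin, because every transition of the path law can be driven by a uniform variable. Let $m_y\in\mathcal C$ be its moment vector. Let $\nu^0_{a,x}$ be the point of $\mathcal C$ nearest to $L_a[m](x)/(tc_a)$. From now on expectations include $\mathbb E_r$. Lemmas 2 and 4 give

$$\int\big|L_a[\mathbf 1_s](x)-tc_a\,\nu^0_{a,x}(S)(s)\big|\,d\mu\approx0.\tag{17}$$

The trial state at $x$ will be

$$\nu_{a,x}=t\,\nu^0_{a,x}+(1-t)\,c_a^{-1}(K_a\nu_a^0)(x),$$

which lies in $\mathcal C$ by convexity. The derivative $\partial_t\mathbb EX_0$ is the sum of two terms, one from inserting points and one from the decrease of $J_a$.

Consider first the decrease of $J_a$. We have $\partial_tJ_a=-K_a^2/(t^2c_a)$, and the entries of $G_{a,r}$ are nonnegative. By (9), this term is at least

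$$\sum_a\frac1{2t^2c_a}\sum_{r\le R}\frac1r\,\mathbb E\,\mathbb E_r\Big\langle\sum_{y\ne y'}K_a^2(y,y')\,G_{a,r}(\sigma_y,\sigma_{y'})\Big\rangle_S.$$

Apply Lemma 3 with $g=\mathbf 1_s$ and $\Phi=K_a[G_{a,r}(s,\sigma_\cdot)]$, and sum over $s$. Since $\Pi_a$ is a projection, the inner sum becomes $\int G_{a,r}(\xi_x,\xi_x)\,d\mu$, where $\xi_x(s)=L_a[\mathbf 1_s](x)$.

The form $G_{a,r}$ is convex, so it lies above its tangent at $tc_a\nu^0_{a,x}(S)$. By (17), up to a negligible multiple of $N$, the integral is at least $t^2c_a^2\int G_{a,r}(\nu^0_{a,x}(S),\nu^0_{a,x}(S))\,d\mu$. By Jensen's inequality this does not increase when $\nu^0$ is replaced by $\nu$. We have obtained the first part of (10), integrated over $x$.

Now insert a point at $x$. Up to its negligible probes, this adds $\log W$ to $X_D$, where

$$W=\sum_sh(s)\prod_{\text{links }xy}\psi(s,\sigma_y)\in[e^{-\beta k},1].$$

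Expand by (9) with $\chi=1-W$. The terms with $r>R$ total at most $\beta k$ in modulus. When $k\le(\log R)/(2\beta)$ they total at most $\sqrt R\,e^{-\sqrt R}$. By (11), their mean is at most $R^{-\kappa\log\log R}$.

For $r\le R$, expand $\prod_i(1-W^i)$ and average over the new links. With $g_a=g_{a,I,s}$, the coefficient of $(-1)^{|I|}h^{\otimes r}(s)$ is $\Phi_1(x)$, where

$$\Phi_u(x)=\prod_y\Big(1-u\sum_aK_a(x,y)g_a(\sigma_y)\Big)\exp\Big(-(1-u)V_+(x)-\sum_aJ_a[g_a](x)\Big)$$

and $V=\sum_aL_a[g_a]$.

Lemma 2 with $\mathcal K=[0,1]$ gives $\int|V-V_+|\approx0$. Deleting $y$ changes the exponential by at most $\sum_a(|L_a|+J_a)(x,y)$, and the integral of this against $\sum_aK_a$ is a negligible multiple of $N$. Therefore

$$\partial_u\int\Phi_u\,d\mu\approx\sum_a\int\Big[L_a[g_a]\,\Phi_u-\sum_yK_a(x,y)\,g_a(\sigma_y)\,\Phi_u^y\Big]d\mu\approx0,$$

where the last step is Lemma 3. So we may replace $\Phi_1$ by $\Phi_0$.

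Finally, $J_a[g_a]$ differs from $\frac{1-t}{tc_a}K_aL_a[g_a]$ by at most $e^{2R}\delta\|\bar k\|$ in $L^2$. Together with (17) this gives

$$\int\Phi_0\,d\mu\approx\int e^{-\sum_ac_a\nu_{a,x}(S)\cdot g_a}\,d\mu,$$

which is the second part of (10).

Adding the two terms and applying Lemma 1 at each $x$, we find

$$\partial_t\mathbb EX_0\ \ge\ \mathbb E\int\mathcal P(\nu_x)\,d\mu-NR^{-\kappa\log\log R}\ \ge\ N\big(f^{RL}-2R^{-\kappa\log\log R}\big).$$

At $t=e^{-R}$ we have $\mathbb EX_0=O(e^{-R}N)$. At $t=1$ the extra links vanish and the probes are negligible, so $X_0\approx\log Z$. Integrating over $t$ and decreasing $\kapp…$ slightly proves Theorem 2, and with it Theorem 1. ∎

The rate $d^{-\kappa\log\log d}$ comes only from truncating the series for $\log W$ at points of high degree. Suppose that some spin value $0$ with $h(0)>0$ does not interact, as in the lattice gas. Then $W\ge h(0)$, and the same proof improves the lower bound in (3) to $-\exp(-\kappa d^{1/10})$, with $\kappa$ and $d_0$ depending also on $h(0)$.

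In summary, for pair interactions satisfying (2) and the stated bounds, the Euclidean and random link free energies agree to all orders in $1/d$ at every positive temperature. No correlation decay or replica symmetry is assumed. Long loops, even in a glass phase, therefore do not by themselves produce power corrections. At zero temperature we have proved convergence and excluded any power correction of the sign reported for matching in [4], namely a Euclidean energy below the mean field one. We have not excluded a zero temperature power correction of the opposite sign, because the constants in Theorem 2 deteriorate as $\beta\to\infty$. Matching and the travelling salesman problem lie outside the class treated here.
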